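# The Size of Epistemic Spaces for Revision and Contraction with Restricted Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

By results of Sauerwald and Thimm, an epistemic space that realizes both AGM revision and AGM contraction contains every belief set. Over $n$ atoms, naming its states takes $2^n$ bits. We determine how much of this bound remains when the inputs are restricted. For Horn, Krom or affine inputs, the minimum drops to $\Theta(n)$ bits. If the operators must also satisfy the Harper identity and Parikh's relevance postulate, the minimum is $(1+o(1))\,2^{n-1}$ bits for Horn and Krom inputs, and $\Theta(n^2)$ bits for affine inputs. Under these two postulates we prove a dichotomy for input languages that contain the literals and are closed under conjunction, permutation of atoms and forgetting. Those inside the affine fragment need $O(n^2)$ bits, and all others need $\Omega(2^n/\sqrt n)$ bits. For Krom inputs, either postulate alone can be met with polynomially many bits.

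## 1 Introduction

An epistemic space specifies which states an agent can be in and what it believes in each of them (Schwind, Konieczny, and Pino Pérez 2022). A change operator has to stay inside this space, so rationality postulates become demands on the space itself. Sauerwald and Thimm (2024) identified these demands for AGM revision and AGM contraction (Alchourrón, Gärdenfors, and Makinson 1985). Taken together, their two theorems say that both operations are realizable only in *unbiased* spaces, those in which every belief set occurs. Over $n$ atoms, such a space has at least $2^{2^n}$ states. Hence no representation of polynomial size supports both operations.

Their proofs use arbitrary formulas as inputs. An agent that only receives short formulas, Horn rules or binary clauses might manage with a much smaller space. We therefore ask how far the inputs can be restricted before the bound fails. We restrict only the inputs, and leave the agent free to use any states and any belief sets.

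The answer depends on two familiar postulates: the Harper identity (Harper 1976), which ties contraction to revision, and the relevance postulate of Parikh (1999). We measure a space in bits, by the logarithm of its number of states. Our contributions are the following.

- **[Small Spaces]** Without relevance, the minimum equals a covering number of the input language, up to $n$ additional bits. For languages closed under negation it equals this number exactly, and the linear operators of Sauerwald and Thimm are optimal (Theorem 5).

- **[A Tight Exponential Bound]** With both postulates, inputs that are at once Horn and Krom already force every belief set that contains a literal. This costs $2^{n-1}$ bits, which is asymptotically optimal for Horn inputs and for $k$-CNF inputs with fixed $k\ge2$ (Theorems 8 and 11).

- **[Dichotomy]** With both postulates, polynomially many bits suffice for affine inputs and for inputs with a bounded number of atoms. Every fragment (Definition 1) that is not affine needs exponentially many bits (Theorems 12 and 13).

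- **[The Cost of Interdefinability]** For $k$-CNF inputs with fixed $k\geq 2$, a single space with polynomially many bits supports each of the two postulates separately. For large $n$ it cannot support them together (Theorem 14).

The table gives the minimum number of bits. Here $k\ge2$ is fixed, and $\mathrm{CAN}(k,n)=\Theta(\log n)$ is the covering array number.

| Inputs | AGM, with or without Harper | AGM, Harper and relevance |
|---|---|---|
| all formulas | $2^n$ | $2^n$ |
| Horn | $\Theta(n)$ | $2^{n-1}+O(2^n/\sqrt n)$ |
| $k$-CNF (Krom for $k=2$) | $n+O(\log n)$ | $2^{n-1}+O(n^k)$ |
| affine | $\Theta(n)$ | $\Theta(n^2)$ |
| at most $k$ atoms | exactly $\mathrm{CAN}(k,n)$ | $\Theta(n^k)$ |

All proofs are in the supplementary material at the end.

## 2 Propositional Logic, Products and Input Languages

Let $\mathcal L$ be the propositional language over a set $\Sigma$ of $n\ge2$ atoms. We write $\Omega$ for the set of interpretations, or *worlds*, and $[\![\alpha]\!]$ for the models of $\alpha$. Logarithms have base 2.

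For $B\subseteq\Sigma$, let $\Omega_B$ be the set of interpretations of $B$, and let $M|_B$ be the set of restrictions to $B$ of the members of $M$. For disjoint $B,B'$ we identify $\Omega_B\times\Omega_{B'}$ with $\Omega_{B\cup B'}$.

A *splitting* of a non-empty $M\subseteq\Omega$ is a partition $B_1,\dots,B_r$ of $\Sigma$ with $M=M|_{B_1}\times\dots\times M|_{B_r}$. There is a splitting that refines all others (Parikh 1999). Its parts $B_i$ are the *blocks* of $M$, and the sets $M_i=M|_{B_i}$ are the *factors* of $M$.

**Definition 1.** An *input language* is a set $I\subseteq\mathcal L$ that contains $\top$, $\bot$ and all literals and is closed under logical equivalence. We write $\|I\|$ for its number of equivalence classes. A *fragment* is an input language that is also closed under conjunction, under permutations of the atoms, and under forgetting, $\alpha\mapsto\alpha[z/\top]\lor\alpha[z/\bot]$.

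We use the following input languages, each taken up to equivalence.

- $\mathrm{Horn}$ consists of the conjunctions of clauses with at most one positive literal.
- $\mathrm{CNF}_k$ consists of the conjunctions of clauses with at most $k$ literals, and $\mathrm{Krom}=\mathrm{CNF}_2$.
- $\mathrm{Aff}$ consists of the systems of linear equations over $\mathbb F_2$.
- $\mathrm{Small}_k$ consists of the formulas with at most $k$ atoms.

Horn, Krom and Aff are fragments. Throughout, $k\ge2$ is fixed and $n\ge k$.

## 3 Epistemic Spaces, Interdefinability and Relevance

An *epistemic space* $\mathbb E=\langle\mathcal E,\mathrm{Bel}\rangle$ consists of a non-empty set of states and a map that gives each state a deductively closed, possibly inconsistent, belief set. We write $[\![\Psi]\!]$ for the models of $\mathrm{Bel}(\Psi)$. A *faithful assignment* gives each state $\Psi$ a total preorder on $\Omega$ whose minimal worlds are $[\![\Psi]\!]$ whenever $[\![\Psi]\!]\neq\emptyset$.

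**Definition 2.** Let $I$ be an input language. An *$I$-pair* for $\mathbb E$ consists of two functions $\star,\div:\mathcal E\times I\to\mathcal E$ for which there are faithful assignments $\le$ and $\le'$ such that, for all $\Psi\in\mathcal E$ and $\alpha\in I$,
$$[\![\Psi\star\alpha]\!]=\min([\![\alpha]\!],\le_\Psi),\qquad [\![\Psi\div\alpha]\!]=[\![\Psi]\!]\cup\min([\![\neg\alpha]\!],\le'_\Psi).$$

By the representation theorems of Darwiche and Pearl (1997) and Konieczny and Pino Pérez (2017), an $\mathcal L$-pair is an AGM revision operator together with an AGM contraction operator.

We consider two further postulates. The first is the Harper identity, for those inputs where both sides are defined.

> **(H)** If $\alpha,\neg\alpha\in I$, then $[\![\Psi\div\alpha]\!]=[\![\Psi]\!]\cup[\![\Psi\star\neg\alpha]\!]$.

The second is Parikh's postulate in its weak reading (Peppas et al. 2015), applied to both operators $\circ\in\{\star,\div\}$.

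> **(P)** Let $\{X,Y\}$ be a splitting of $[\![\Psi]\!]\neq\emptyset$. If $\alpha\in I$ is consistent and mentions only atoms of $X$, then $[\![\Psi\circ\alpha]\!]|_Y=[\![\Psi]\!]|_Y$.

Thus, when the beliefs fall into two unrelated subjects, an input about one subject leaves the beliefs about the other as they were.

**Definition 3 (Memory).** Let $\mu(I)$ be the least value of $\log|\mathcal E|$ over all epistemic spaces that have an $I$-pair. Define $\mu_{\mathrm H}(I)$ and $\mu_{\mathrm{HP}}(I)$ in the same way for pairs that satisfy (H), respectively both (H) and (P).

Most of our spaces come from a *rule*. A rule gives each $M\subseteq\Omega$ a total preorder $\le_M$ whose minimal worlds are $M$ whenever $M\ne\emptyset$. It defines, for all formulas $\alpha$,
$$M\star\alpha=\min([\![\alpha]\!],\le_M),\qquad M\div\alpha=M\cup(M\star\neg\alpha).$$
Suppose a non-empty family of subsets of $\Omega$ is closed under these two operations for all $\alpha\in I$. Then it is an epistemic space with an $I$-pair that satisfies (H).

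The *linear rule* of a linear order $\ll$ on $\Omega$ places $M$ first and orders the other worlds by $\ll$. It yields the linear operators of Sauerwald and Thimm (2024).

## 4 Realizability without Relevance

In the absence of (P), memory is governed by one parameter of the input language.

**Definition 4.** A set $U\subseteq\Omega$ is a *test set* for $I$ if every non-tautological $\alpha\in I$ is false in some member of $U$. Let $\tau(I)$ be the least size of a test set.

**Theorem 5.** *Let $I$ be an input language.*

1. *We have $\tau(I)\le\mu(I)\le\mu_{\mathrm H}(I)\le\tau(I)+n$.*
2. *If $I$ is closed under negation, then $\mu(I)=\mu_{\mathrm H}(I)=\tau(I)$.*
3. *If $I$ is closed under conjunction, then $\mu(I)\ge n$.*

*The upper bounds are achieved with linear operators.*

Since $\tau(\mathcal L)=2^n$, this includes the bound for unrestricted inputs. The other entries in the middle column of the table come from three observations.

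- The worlds with at most one false atom form a test set for Horn, so $\tau(\mathrm{Horn})\le n+1$.
- The test sets for Aff are the affinely spanning sets, so $\tau(\mathrm{Aff})=n+1$.
- The test sets for $\mathrm{Small}_k$ and for $\mathrm{CNF}_k$ are the sets $U$ with $U|_B=\Omega_B$ for all $B$ of size $k$. These are the binary covering arrays of strength $k$, and their least size is $\mathrm{CAN}(k,n)$.

**Example 6.** Let $n=3$ and $I=\mathrm{Small}_2$. The set $U=\{000,011,101,110\}$ is a smallest test set. Its 16 subsets are closed under linear revision and contraction for any order that begins with $U$, and no space with 15 states has an $I$-pair. Unrestricted inputs require 256 states.

## 5 Realizability with Relevance

The operators of Theorem 5 save memory by always falling back on the same few worlds, whatever the subject of the input. Postulate (P) rules this out. Combined with (H), it lets a sequence of inputs install the *negation* of a conjunction.

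**Example 7.** Let $\Sigma=\{z,a,b,c\}$, and suppose the agent believes just $\neg z$. By (P) and (H), contracting $\neg z$ adds all $z$-worlds, so they are equally plausible. Contracting the Krom formula $z\to(a\land b\land c)$ must therefore add all its countermodels. After revising by $z$ and then by $\neg z$, the agent believes exactly $\neg z\land\neg(a\land b\land c)$. It has acquired a clause with three literals, and $z$ is ready to be used again.

Repeating these three steps gives the following.

**Theorem 8.** *Let $I$ be an input language that contains every formula $z\to t$, where $z$ is an atom and $t$ is a conjunction of literals over the other atoms. If $\mathbb E$ has an $I$-pair satisfying (H) and (P), then every belief set that contains a literal occurs in $\mathbb E$. In particular, $\mu_{\mathrm{HP}}(I)\ge2^{n-1}$.*

The formulas $z\to t$ are both Horn and Krom. The proof uses (H) and (P) for literal inputs only. It also works if, instead of faithful assignments, we assume only those instances of the AGM postulates whose inputs lie in $I$ (Remark 16).

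For upper bounds, we apply the linear rule to each block separately.

**Definition 9.** Fix $U\subseteq\Omega$ and an order of the atoms. For each non-empty $B\subseteq\Sigma$, fix a numbering $e_B$ of $\Omega_B$ by $1,2,\dots$ in which the members of $U|_B$ come first. Let $M\neq\emptyset$ have blocks $B_1,\dots,B_r$, listed by their least atoms. The *rank* of $x\in\Omega_{B_i}$ is $0$ if $x\in M_i$, and $e_{B_i}(x)$ otherwise. The *blockwise linear rule* for $U$ compares worlds lexicographically by their ranks on $B_1,\dots,B_r$. For $M=\emptyset$ it compares them by $e_\Sigma$.

**Proposition 10.** *The operators of a blockwise linear rule satisfy (H) and (P) for all inputs.*

These operators show that the constant in Theorem 8 cannot be improved.

**Theorem 11.** *If the input language $I$ is closed under conjunction, then*
$$\mu_{\mathrm{HP}}(I)\le 2^{n-1}+2\log\|I\|+\tau(I)+n+2 .$$
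*Consequently, $\mu_{\mathrm{HP}}(\mathrm{CNF}_k)=2^{n-1}+O(n^k)$ and $\mu_{\mathrm{HP}}(\mathrm{Horn})=2^{n-1}+O(2^n/\sqrt n)$.*

For two other input languages, the same operators stay within a small space, however long the sequence of inputs is.

**Theorem 12.** *We have $\mu_{\mathrm{HP}}(\mathrm{Aff})=\Theta(n^2)$ and, for fixed $k\ge 2$, $\mu_{\mathrm{HP}}(\mathrm{Small}_k)=\Theta(n^k)$.*

So an agent that receives binary clauses one at a time needs only quadratic memory. An agent that must also contract conjunctions of them needs exponential memory. Among fragments, the boundary can be located exactly.

**Theorem 13 (Dichotomy).** *Let $I$ be a fragment.*

1. *If $I\subseteq\mathrm{Aff}$, then $\mu_{\mathrm{HP}}(I)=O(n^2)$, with a constant independent of $I$.*
2. *Otherwise, $\mu_{\mathrm{HP}}(I)\ge\binom{n-1}{\lceil (n-1)/2\rceil}$, which is of order $2^n/\sqrt n$.*

## 6 Consequences for Interdefinability

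Konieczny and Pino Pérez (2017) observed that revision and contraction on epistemic states need not be interdefinable. Sauerwald and Thimm (2024) gave spaces in which one of the two does not exist at all. With restricted inputs, a further obstruction appears. Both operators can exist and respect relevance, while linking them requires exponentially more memory.

**Theorem 14.** *For fixed $k\ge2$, there is an epistemic space with $\log|\mathcal E|=O(n^{k+1})$ that contains every belief set axiomatized by a $k$-CNF and has*

1. *a $\mathrm{CNF}_k$-pair satisfying (H), and*
2. *a $\mathrm{CNF}_k$-pair satisfying (P).*

*For all sufficiently large $n$, it has no $\mathrm{CNF}_k$-pair satisfying both. Every space with such a pair has $\log|\mathcal E|\ge 2^{n-1}$.*

## 7 Conclusion and Discussion

We determined how large an epistemic space must be to support revision and contraction on restricted inputs.

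**Unbiased Spaces and Linear Operators.** The unbiasedness that follows from Sauerwald and Thimm (2024) is no longer necessary for Horn, Krom or affine inputs. Under (H) and (P) it returns for Horn and Krom inputs, up to one atom. Their linear operators are the basis of our constructions. What we add is to start the order with a test set and to apply it block by block.

**Belief Change in Fragments.** Work on fragments usually requires the result of a change to lie in the fragment (Creignou et al. 2014; Delgrande and Peppas 2015; Creignou, Ktari, and Papini 2016). Closest to Theorem 8 is the study by Haret and Woltran (2017) of how far the operators of Dalal, Satoh, Winslett and Forbus can lead outside Horn and Krom. Our lower bounds hold for all operators that satisfy the postulates. The compatibility of (P) with the AGM postulates is known (Peppas et al. 2015), so the interest of Definition 9 lies in the size of the resulting spaces. The fact that a non-affine fragment defines a binary clause comes from Boolean constraint satisfaction (see Creignou and Hermann 1996).

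**Size of Representations.** Cadoli et al. (1999) study, for particular operators, whether a revised knowledge base has size polynomial in the original base and the inputs. Liberatore (2023) compares the succinctness of four representations of plausibility orders. Our bounds count states, so they hold for every representation and need no complexity assumption. They concern memory as a function of $n$ alone, and the exponential lower bounds use exponentially long input sequences. The upper bounds make no claim about running time.

**Open Problems.** We do not know the leading constants in Theorem 12. We also do not know a classification of the input languages that are closed under conjunction and permutations but not under forgetting.

## A Supplementary Material

### A.1 Background

Besides the existence of finest splittings, we use two published estimates.

- For fixed $k\ge2$, we have $\mathrm{CAN}(k,n)=\Theta(\log n)$ (Kleitman and Spencer 1973).
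- The number of intersection-closed families of subsets of an $n$-element set has logarithm $(1+o(1))\binom n{\lfloor n/2\rfloor}$ (Alekseev 1989). Model sets of Horn formulas are such families, so $\log\|\mathrm{Horn}\|=O(2^n/\sqrt n)$.

A *level* of a total preorder is one of its equivalence classes. For consistent $\alpha$, the set $M\star\alpha$ is $L\cap[\![\alpha]\!]$, where $L$ is the first level of $\le_M$ that meets $[\![\alpha]\!]$.

For a blockwise linear rule and $M\ne\emptyset$, the levels are the sets
$$L=\prod_{j\in J}\{p_j\}\times\prod_{i\notin J}M_i,\qquad J\subseteq\{1,\dots,r\},\quad p_j\in\Omega_{B_j}\setminus M_j. \tag{1}$$
We also use *monotonicity*: lowering some ranks of a world and raising none gives a strictly smaller world.

### A.2 Proofs

**Proof of Theorem 5.** Consider a space with an $I$-pair, and choose $\Psi$ with $[\![\Psi]\!]$ as large as possible. Then $[\![\Psi]\!]$ is a test set, since contracting a believed non-tautology would enlarge it. Let $U\subseteq[\![\Psi]\!]$ be an inclusion-minimal test set. By minimality, each $u\in U$ is the only countermodel in $U$ of some $\alpha_u\in I$.

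Given a non-empty $S\subseteq U$, revise $\Psi$ successively by the $\alpha_u$ with $u\in U\setminus S$. All these formulas hold throughout $S$, so each revision just intersects the current model set with $[\![\alpha_u]\!]$. The final model set meets $U$ exactly in $S$. The state $\Psi\star\bot$ covers the case $S=\emptyset$. Hence there are at least $2^{|U|}\ge2^{\tau(I)}$ states.

For the upper bounds, let $U$ be a smallest test set. It is non-empty because $\bot\in I$. Use the linear rule of an order that begins with $U$. For $\alpha\in I$, the set $M\div\alpha$ is $M$ or $M\cup\{u\}$ with $u\in U$. The set $M\star\alpha$ is a subset of $M$ or consists of the first model of $\alpha$. So the sets with at most one element outside $U$ form a closed family. Its size is $2^{|U|}(2^n-|U|+1)\le2^{|U|+n}$.

If $I$ is closed under negation, the first model of each consistent $\alpha\in I$ lies in $U$. The subsets of $U$ then form a closed family.

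If $I$ is closed under conjunction, revising by complete conjunctions of literals produces all $2^n$ singletons. ∎

For the lower bounds under (H) and (P), call a set *realized* if it equals $[\![\Psi]\!]$ for some state $\Psi$. For a literal $\ell$ on the atom $z$ and $N\subseteq\Omega_{\Sigma\setminus\{z\}}$, let $[\ell,N]$ be the set of models of $\ell$ whose restriction to $\Sigma\setminus\{z\}$ lies in $N$.

**Lemma 15.** *Suppose $\mathbb E$ has an $I$-pair satisfying (H) and (P), and let $\ell$ be a literal on $z$.*

*(a) If $[\![\Psi]\!]=[\ell,N]\neq\emptyset$, then $[\![\Psi\star\neg\ell]\!]=[\neg\ell,N]$ and $[\![\Psi\div\ell]\!]=[\ell,N]\cup[\neg\ell,N]$.*

*(b) The model set of every consistent conjunction of members of $I$ is realized.*

*(c) Let $[\ell,N]$ be realized, let $\varphi$ not mention $z$, and let $\ell\lor\varphi\in I$. If $N'=\{x\in N\mid x\not\models\varphi\}$ is non-empty, then $[\ell,N']$ is realized.*

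*Proof.* (a) All models of $\Psi\star\neg\ell$ satisfy $\neg\ell$, and by (P) their restrictions to $\Sigma\setminus\{z\}$ form the set $N$. The second equation follows from (H).

(b) Revise any state by $\top$, and choose a model $\omega$ of the result. Revising successively by the literals true in $\omega$ realizes $\{\omega\}$. By (a), contracting these literals one after another realizes $\Omega$. Now revise by the conjuncts in turn.

(c) Let $[\![\Psi]\!]=[\ell,N]$ and $\alpha=\ell\lor\varphi$. By (a), $\min([\![\neg\ell]\!],\le'_\Psi)=[\neg\ell,N]$. The set $[\![\neg\alpha]\!]$ is contained in $[\![\neg\ell]\!]$ and meets this minimum in the non-empty set $[\neg\ell,N']$. Hence $\min([\![\neg\alpha]\!],\le'_\Psi)=[\neg\ell,N']$, and so
$$[\![\Psi\div\alpha]\!]\cap[\![\neg\ell]\!]=[\neg\ell,N'].\tag{2}$$
Revising $\Psi\div\alpha$ by $\neg\ell$ therefore realizes $[\neg\ell,N']$. By (a), a further revision by $\ell$ realizes $[\ell,N']$. ∎

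**Proof of Theorem 8.** Fix an atom $z$ and a non-empty $N\subseteq\Omega_{\Sigma\setminus\{z\}}$. The set $[\![\neg z]\!]$ is realized by Lemma 15(b). For each $x\notin N$ in turn, apply Lemma 15(c) with $\ell=\neg z$ and with $\varphi$ the conjunction of the literals true in $x$. This step removes exactly $x$.

Thus $[\neg z,N]$ is realized, and so is $[z,N]$ by Lemma 15(a). Revision by $\bot$ realizes the empty set. The sets $[\neg z,N]$, including the empty one, number $2^{2^{n-1}}$. ∎

**Remark 16.** Theorem 8 remains true if Definition 2 is replaced by those instances of the AGM postulates whose inputs lie in $I$. We use the numbering of Sauerwald and Thimm (2024). Apart from equation (2), the proof needs only (H), (P) and the basic revision postulates (R1)–(R3).

To derive (2), let $\ell=\neg z$ and $\alpha=z\to(\ell_1\land\dots\land\ell_m)$, and use extensionality (C5) throughout.

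For "$\subseteq$", note that $\neg z\land\alpha\equiv\neg z$, and that $\alpha$ is not believed in $\Psi\div\neg z$ because $N'\ne\emptyset$. Conjunctive inclusion (C7) gives $[\![\Psi\div\alpha]\!]\subseteq[\![\Psi\div\neg z]\!]$. By recovery (C4), every $z$-world in $[\![\Psi\div\alpha]\!]$ falsifies $\alpha$.

For "$\supseteq$", let $\omega\in[z,N']$ falsify $\ell_i$, and put $\beta=z\to\neg\ell_i$. Since $\alpha\land\beta\equiv\neg z$, conjunctive overlap (C6) places $\omega$ in $[\![\Psi\div\alpha]\!]\cup[\![\Psi\div\beta]\!]$. As $\omega\models\beta$ and $\omega\notin[\![\Psi]\!]$, recovery excludes the second set.

**Proof of Proposition 10.** Every rule satisfies (H). For (P), let $\{X,Y\}$ be a splitting of $M\ne\emptyset$, and let $\alpha$ be consistent with all its atoms in $X$. Both $X$ and $Y$ are unions of blocks.

Take a minimal model of $\alpha$ and replace its $Y$-part by any member of $M|_Y$. The result is a model of $\alpha$ with the same ranks inside $X$ and rank 0 on all blocks inside $Y$. So it is again minimal. By monotonicity, the original $Y$-part also had rank 0 on all these blocks, and so lay in $M|_Y$. Hence $(M\star\alpha)|_Y=M|_Y$.

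For contraction, apply this to $\neg\alpha$ if $\neg\alpha$ is consistent. Otherwise $M\div\alpha=M$. ∎

**Proof of Theorem 11.** Use the blockwise linear rule for a smallest test set $U$. Call a set *split* if it is non-empty and has at least two blocks. Singletons are split, because $n\ge2$. A split set is a product over a partition of $\Sigma$ into two parts of sizes $a$ and $n-a$, with $1\le a<n$. Since $2^a+2^{n-a}\le2^{n-1}+2$, there are at most $2^n\cdot2^{2^{n-1}+2}$ split sets.

Let $\mathcal F$ consist of all sets
$$\bigl((Q\div\beta)\cap[\![\gamma]\!]\bigr)\cup S,\qquad Q\text{ split},\quad\beta,\gamma\in I,\quad S\subseteq U.$$
Then $\log|\mathcal F|$ is at most the stated bound. The family contains $\emptyset$ and every split set $Q=Q\div\top$. It is closed under adding a member of $U$. It is also closed under intersection with $[\![\alpha]\!]$ for $\alpha\in I$, because $I$ is closed under conjunction. Now let $M\in\mathcal F$ and $\alpha\in I$.

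*Revision.* The set $M\star\alpha$ is empty or equals $L\cap[\![\alpha]\!]$ for a level $L$. If $M$ is split, then so is $L$, by (1). Otherwise $L$ is $M$ or a singleton. In every case $L\in\mathcal F$, and hence $M\star\alpha\in\mathcal F$.

*Contraction.* If $M$ is split, then $M\div\alpha\in\mathcal F$ by definition. Otherwise $M$ is empty or has the single block $\Sigma$. Then $M\div\alpha$ is $M$, or $M$ together with the first countermodel of $\alpha$ under $e_\Sigma$. That countermodel lies in $U$, so $M\div\alpha\in\mathcal F$.

The two consequences follow from Theorem 8, the values of $\tau$ in Section 4, the bound $\log\|\mathrm{CNF}_k\|=O(n^k)$, and the estimate for Horn in Section A.1. ∎

We prove both parts of Theorem 12 with one construction. Let $I$ be Aff or $\mathrm{Small}_k$, and let $U$ be a smallest test set for $I$. Thus $|U|=n+1$ in the first case and $|U|=O(\log n)$ in the second. A *constraint* is a linear equation in the first case, and a clause with at most $k$ literals in the second.

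For non-empty $B\subseteq\Sigma$, let $\mathcal C_B$ be the family of subsets of $\Omega_B$ defined by sets of constraints. It contains $\emptyset$ and $\Omega_B$. Let the families $\mathcal G_B$ of subsets of $\Omega_B$ be the smallest ones with the following properties.

- **(G1)** If $|B|=1$, every subset of $\Omega_B$ is in $\mathcal G_B$.
- **(G2)** If $X\in\mathcal G_B$, $Y\in\mathcal G_{B'}$ and $B\cap B'=\emptyset$, then $X\times Y\in\mathcal G_{B\cup B'}$.
- **(G3)** If $X\in\mathcal G_B$ and $C\in\mathcal C_B$, then $X\cap C\in\mathcal G_B$.
- **(G4)** If $X\in\mathcal G_B$ and $u\in U|_B$, then $X\cup\{u\}\in\mathcal G_B$.

By (G1)–(G3), $\mathcal G_B$ contains all singletons and all members of $\mathcal C_B$.

**Lemma 17.**

*(a) If $M\in\mathcal G_\Sigma$ is non-empty, then each factor $M_i$ lies in $\mathcal G_{B_i}$.*

*(b) $\log|\mathcal G_\Sigma|$ is $O(n^2)$ for $\mathrm{Aff}$ and $O(n^k)$ for $\mathrm{Small}_k$.*

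*Proof.* (a) For $X\subseteq\Omega_B$, a non-empty $D\subseteq B$ and $q\in\Omega_{B\setminus D}$, define the fibre $X^q=\{x\in\Omega_D\mid(x,q)\in X\}$. Every factor of $M$ is a fibre of $M$. We show by induction on the construction that $X\in\mathcal G_B$ implies $X^q\in\mathcal G_D$.

Case (G1) is immediate. For (G2), a fibre of a product is a product of two fibres, a fibre of one of the two sets, or empty. For (G3), we have $(X\cap C)^q=X^q\cap C^q$, and substituting $q$ into the constraints shows $C^q\in\mathcal C_D$. For (G4), the set $(X\cup\{u\})^q$ is $X^q$ or $X^q\cup\{u|_D\}$.

(b) For $|B|\ge2$, each member of $\mathcal G_B$ has the form
$$\bigl((X\times Y)\cap C\bigr)\cup S,\tag{3}$$
where $\{D,E\}$ is a partition of $B$, $X\in\mathcal G_{D}$, $Y\in\mathcal G_{E}$, $C\in\mathcal C_B$ and $S\subseteq U|_B$. Indeed, (G2) produces this form, and (G3) and (G4) preserve it. By (G3), any constraint of $C$ whose atoms all lie in $D$, or all lie in $E$, can be absorbed into $X$ or $Y$.

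In the clause case, we may thus assume that every clause of $C$ has atoms in both $D$ and $E$. In the affine case, let $|D|\le|E|$. After Gaussian elimination, at most $|D|$ equations mention atoms of $D$, and we absorb the others into $Y$. The remaining system is described by $|D|(|B|+1)\le3|D||E|$ bits.

Now decompose the resulting $X$ and $Y$ in the same way, and continue down to single atoms. A member of $\mathcal G_\Sigma$ is then determined by the following data:

- a binary tree whose leaves are the atoms, which takes $O(n\log n)$ bits;
- two bits for each leaf;
- the set $S$ at each of the $n-1$ inner nodes, which takes at most $n|U|$ bits in total;
- the constraints at the inner nodes.

For any clause, there is at most one node $B$ that contains all its atoms and divides them between $D$ and $E$. So in the clause case the last item takes one bit per clause, which is $O(n^k)$ bits in total. In the affine case it takes at most $3\sum|D||E|=3\binom n2$ bits, because each pair of atoms is separated at exactly one node. Adding up gives both bounds. ∎

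**Proof of Theorem 12.** The lower bounds follow from Lemma 15(b). The graphs of linear maps $\mathbb F_2^{\lfloor n/2\rfloor}\to\mathbb F_2^{\lceil n/2\rceil}$ are $2^{\lfloor n^2/4\rfloor}$ distinct affine sets. The conjunctions of positive clauses with exactly $k$ atoms define $2^{\binom nk}$ distinct non-empty sets.

For the upper bounds, by Lemma 17(b) it suffices to show that $\mathcal G_\Sigma$ is closed under the operators of the blockwise linear rule for $U$. Let $M\in\mathcal G_\Sigma$ and $\alpha\in I$. If $M=\emptyset$, both results are empty or singletons. So assume $M\ne\emptyset$.

By (1), Lemma 17(a) and (G2), every level of $\le_M$ is in $\mathcal G_\Sigma$. Since $[\![\alpha]\!]\in\mathcal C_\Sigma$, we get $M\star\alpha\in\mathcal G_\Sigma$.

For contraction, we may assume $M\subseteq[\![\alpha]\!]\ne\Omega$, since otherwise $M\div\alpha=M$. Let $L$ be the first level that meets $[\![\neg\alpha]\!]$, written as in (1). Then $J\ne\emptyset$ and
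$$M\div\alpha=M\cup(L\cap[\![\neg\alpha]\!]).$$
Fix $w\in L\cap[\![\neg\alpha]\!]$.

*Case $I=\mathrm{Aff}$.* The set $[\![\alpha]\!]$ is a coset of a linear subspace $V$. Any difference of two members of $L$ is also a difference of two members of $M$, and so lies in $V$. Hence $L\subseteq[\![\neg\alpha]\!]$.

Choose $m\in M$ that agrees with $w$ on the blocks outside $J$. Write $w-m=\sum_{j\in J}d_j$, where $d_j$ is zero outside $B_j$. Since $w-m\notin V$, some $d_j$ is not in $V$. Then $m+d_j$ is a countermodel of $\alpha$ with the same rank as $w$ on $B_j$ and rank 0 elsewhere. By monotonicity, $J=\{j\}$.

Let $A$ be the set of those $x\in\Omega_{B_j}$ that, together with the values of $m$ outside $B_j$, satisfy $\alpha$. It is affine, contains $M_j$ and omits $p_j$. Since $U$ is a test set, $A$ also omits some member of $U|_{B_j}$. By monotonicity, $p_j$ has the least rank outside $A$, so $p_j\in U|_{B_j}$. Therefore
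$$M\div\alpha=(M_j\cup\{p_j\})\times\prod_{i\ne j}M_i ,$$
and this set is in $\mathcal G_\Sigma$ by Lemma 17(a), (G4) and (G2).

*Case $I=\mathrm{Small}_k$.* We may assume that the atoms of $\alpha$ lie in a set $W$ with $|W|\le k$. For $j\in J$, let $t_j$ be the conjunction of the literals over $W\cap B_j$ that are true in $p_j$.

Replacing $p_j$ in $w$ by any model of $t_j$ in $\Omega_{B_j}$ again gives a countermodel of $\alpha$. So $p_j$ has the least rank among these models. This rank is positive, so no member of $M_j$ satisfies $t_j$. Some member of $U$ satisfies $t_j$, because $\neg t_j$ is a non-tautological member of $I$. Hence $p_j\in U|_{B_j}$, and
$$N=\prod_{j\in J}(M_j\cup\{p_j\})\times\prod_{i\notin J}M_i$$
belongs to $\mathcal G_\Sigma$.

The members of $N$ that satisfy no $t_j$ form $M$, and those that satisfy every $t_j$ form $L$. Thus $M\div\alpha=N\cap[\![\gamma]\!]$, where
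$$\gamma=\Bigl(\bigwedge_{j\in J}\neg t_j\Bigr)\lor\Bigl(\neg\alpha\land\bigwedge_{j\in J}t_j\Bigr).$$
The atoms of $\gamma$ lie in $W$, so $[\![\gamma]\!]\in\mathcal C_\Sigma$, and (G3) completes the proof. ∎

The next lemma is a known fact about Boolean relations. We include a proof because our signature is fixed, so no auxiliary atoms are available.

**Lemma 18.** *A fragment $I\not\subseteq\mathrm{Aff}$ contains a clause with two literals on distinct atoms.*

*Proof.* The fragment is closed under substituting a truth value for an atom: conjoin the literal, then forget the atom. Choose a non-affine formula in $I$ with the least number $r$ of atoms, and let $R\subseteq\mathbb F_2^r$ be its set of models over these atoms. Fixing one coordinate of $R$, or projecting one away, gives an affine set, where the empty set counts as affine.

Clearly $r\ge2$. If $r=2$, then $|R|=3$ and we are done. Suppose $r\ge3$.

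There are $a,b,c\in R$ with $d=a+b+c\notin R$. Put $R'=R+d$. This set is not affine, omits $0$, and has affine restrictions and projections. It contains $a+d$, $b+d$ and $c+d$, whose sum is $0$. So each of its projections along one coordinate contains $0$. As $0\notin R'$, it follows that $R'$ contains every unit vector $v_1,\dots,v_r$.

For each $i$, the restriction $x_i=0$ is affine, contains all unit vectors of $\mathbb F_2^{r-1}$ and omits $0$. So it is the hyperplane of vectors of odd weight.

The projection along $x_r$ contains this hyperplane and $0$, so it is all of $\mathbb F_2^{r-1}$. The restriction $x_r=1$ therefore contains all vectors of even weight. If it contains no others, then $R'$ is the set of vectors of odd weight, which is affine. Otherwise it is all of $\mathbb F_2^{r-1}$, and $v_1+v_r\in R'$ is a vector of even weight with $x_2=0$. Both cases are contradictions. ∎

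**Proof of Theorem 13.** If $I\subseteq\mathrm{Aff}$, restrict the pair from Theorem 12 to $I$.

Otherwise, Lemma 18 and closure under permutations give a literal $\ell$ on an atom $z$, and for each atom $y\ne z$ a literal $\ell_y$ on $y$, such that $\ell\lor\ell_y\in I$. Let $h=\lceil(n-1)/2\rceil\geq 1$. For each $h$-element set $T\subseteq\Sigma\setminus\{z\}$, put $t_T=\bigwedge_{y\in T}\ell_y$. Closure under conjunction gives $\ell\lor t_T\in I$.

Let $\mathcal T$ be any family of such sets. Let $N_{\mathcal T}$ consist of the interpretations of $\Sigma\setminus\{z\}$ that falsify $t_T$ for all $T\in\mathcal T$. It is non-empty, as it contains the interpretation that falsifies every $\ell_y$. Start from $[\![\ell]\!]$, which is realized by Lemma 15(b), and apply Lemma 15(c) once for each $T\in\mathcal T$. This realizes $[\ell,N_{\mathcal T}]$.

For an $h$-element set $T$, the interpretation that satisfies exactly the $\ell_y$ with $y\in T$ lies in $N_{\mathcal T}$ if and only if $T\notin\mathcal T$. So the $2^{\binom{n-1}h}$ families $\mathcal T$ give distinct belief sets. ∎

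**Proof of Theorem 14.** Let $\mathcal F$ consist of all sets $Z\cup\{p_1,\dots,p_m\}$, with $m\ge0$, such that

- $Z$ is the model set of a $k$-CNF, and
- each $p_i$ falsifies a clause $c_i$ with at most $k$ literals that holds throughout $Z\cup\{p_1,\dots,p_{i-1}\}$.

For $i<j$, the world $p_i$ satisfies $c_j$ and falsifies $c_i$. So the clauses $c_i$ are pairwise inequivalent, and $m=O(n^k)$. This gives $\log|\mathcal F|=O(n^{k+1})$.

The family contains $\emptyset$ and all singletons. Directly from its definition, it is closed under three operations:

- (i) intersecting with the model set of a $k$-CNF;
- (ii) flipping the value of one atom in all worlds;
- (iii) adding to $M$ one countermodel of a $k$-CNF that holds throughout $M$.

By (i) and (iii), $\mathcal F$ is closed under the operators of any linear rule. This proves the first claim.

For the second claim, take revision from any blockwise linear rule. It satisfies (P) by Proposition 10. Let $M\in\mathcal F$ be non-empty. A level (1) arises from $M$ by fixing the blocks in $J$ to their values in some member of $M$, and then flipping atoms in those blocks. By (i) and (ii), every level lies in $\mathcal F$, and hence so does $M\star\alpha$. For $M=\emptyset$, the result is empty or a singleton.

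For contraction, use a different assignment. Place $M$ first, and order the other worlds linearly by increasing Hamming distance from $M$, breaking ties arbitrarily. For $M=\emptyset$, use any linear order. A contraction then leaves $M$ unchanged or adds one world $p$ as in (iii), so $\mathcal F$ is closed under it.

To check (P), let $\{X,Y\}$ be a splitting of $M\neq\emptyset$, and let the atoms of $\alpha$ lie in $X$. The distance of $p$ from $M$ is the sum of its distances on $X$ and on $Y$. If $p|_Y\notin M|_Y$, then replacing $p|_Y$ by a member of $M|_Y$ would give a closer countermodel. Hence $p|_Y\in M|_Y$, and (P) holds.

The last two claims follow from Theorem 8, since $\log|\mathcal F|<2^{n-1}$ for large $n$. ∎
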